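# Safety in Numbers: Attackability of Independent Copies of a Supervised Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an attackable closed-loop system can become resilient merely by running beside independent copies of itself. We use the covert actuator attack model of Lin et al. The supervisor and the attacker are normal, a command is issued after every observation, and damage need only be possible. The copies share no events, their commands are issued jointly, and damage in any copy counts. We show that replication can create resilience and never destroys it. Whether some number of copies is resilient is undecidable. For terminating systems, that is, those with finitely many observation sequences, this question is decidable and Ackermann-complete. Attackability of a given number of copies, written in unary, is EXPSPACE-complete. All three lower bounds hold when each copy has a one-state supervisor and one controllable event.

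## 1 Introduction

Attacks on the actuators of supervised discrete-event systems have been studied from the side of the defender and of the attacker [1], [2]. In the model of Lin et al. [1], the attacker sees some events and overhears every control command. It must never be detected without having caused damage. That work characterizes attackability and synthesizes the supremal successful attacker under normality assumptions. Later work treats more general attackers [3] and obtains resilience by redesigning the supervisor [4], [5], [6].

An installation often contains many identical machines. If they do not interact, one would expect the installation to be attackable exactly when one machine is. In the model of [1] this is false. When a hidden event leaves the control command unchanged, the command is still sent. The attacker learns that something has happened, but not in which machine. We therefore ask: *given a closed-loop system, how many independent copies, if any, are needed for resilience?* To our knowledge, this question has not been considered.

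The closest result for discrete-event systems is due to Masopust and Yin [7]. They show that opacity of a given list of modules is EXPSPACE-complete, and only PSPACE-complete when all shared events are observable. Mantel [8] shows that some information-flow properties can emerge under composition, and cover traffic is an old idea [9]. In language theory, interleaving makes equivalence of regular expressions EXPSPACE-complete [10]. It is also undecidable whether some initial counter value makes a one-counter net universal [11]. Our components have no shared events and no counters. Moreover, the attacker may wait for whichever interleaving suits it, so a reduction must handle every interleaving.

Within the model of [1], our contributions are the following.

1. Each system $\mathcal S$ has a threshold $\kappa(\mathcal S)\in\{1,2,\dots,\infty\}$ such that $N$ copies are attackable exactly when $N<\kappa(\mathcal S)$.
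2. For terminating systems, $\kappa$ is computable, and deciding its finiteness is Ackermann-complete. Its finite values have no primitive recursive bound.
3. In general, finiteness of $\kappa$ is undecidable, even when no copy can run forever on events hidden from the attacker.
4. Attackability of $N$ copies, with $N$ in unary, is EXPSPACE-complete, although the copies share no event.

Section 2 collects the results we cite, and Section 3 defines replication. Section 4 contains the theorems and their proofs. Section 5 discusses their scope.

## 2 Preliminaries

We use the notation of [1]. A plant $G$ is a deterministic finite automaton over $\Sigma$. A finite-state supervisor $V$ controls $\Sigma_c$ and observes $\Sigma_o$. The attacker can attack $\Sigma_{c,A}$ and observes $\Sigma_{o,A}$. The corresponding projections are $P_o$ and $P_{o,A}$. Throughout, we make the assumptions of [1]:
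$$\Sigma_{c,A}\subseteq\Sigma_c\subseteq\Sigma_o,\qquad \Sigma_{c,A}\subseteq\Sigma_{o,A}\subseteq\Sigma_o .$$
The damaging strings form a language $L_{dmg}\subseteq L(G)-L(V/G)$, given by a deterministic automaton. We call these data a *loop*.

If $P_o(s)=\sigma_1\cdots\sigma_m$, the attacker's observation of $s$ is the sequence of pairs $(P_{o,A}(\sigma_i),V(\sigma_1\cdots\sigma_i))$ for $i=1,\dots,m$. A loop is *attackable* if it has a successful attacker, and *resilient* otherwise. We only need the following characterization.

**Fact 1** ([1, Theorem 1]). A loop is attackable iff there are $s\in L(V/G)$ and $\sigma\in\Sigma_{c,A}$ such that $s\sigma\in L_{dmg}$, and no $s'\in L(V/G)$ with the same observation as $s$ has $s'\sigma\in L(G)-L_{dmg}$.

We write $L\odot L'$ for the shuffle of two languages, that is, the set of all interleavings of a word of $L$ with a word of $L'$. Common letters are not synchronized. Inclusion of nondeterministic finite automata (NFAs) is PSPACE-complete [20]. We use three further results.

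**Fact 2** ([14], [15], [16]). Reachability in Petri nets, equivalently in vector addition systems with states, is Ackermann-complete under primitive recursive reductions. In particular, it is decidable and not primitive recursive.

**Fact 3** ([17], [18]). Given nonerasing morphisms $g_1,g_2:I^*\to B^*$, it is undecidable whether $g_1(w)=g_2(w)$ for some infinite word $w$.

**Fact 4** (see [19, Theorem 5]). Given Wang tiles, a seed tile and $n\ge1$ in unary, it is EXPSPACE-complete to decide whether some rectangle of width $2^n$ has a tiling with white border and the seed in the top left corner.

## 3 System Setup

### 3.1 Basic Ideas

Let $h$ be an uncontrollable event that only the supervisor observes. Consider a plant with transitions
$$0\xrightarrow{h}1\xrightarrow{h}2\xrightarrow{h}2 .$$
An attackable event $d$ is also possible in states 0 and 1. It is harmless in state 0 and damaging in state 1. The supervisor always disables $d$, so its command never changes.

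One copy is attackable: the attacker waits for the first repeated command and then enables $d$. Two copies are resilient. However many commands the attacker hears, the other copy may have caused all of them. The copy under attack may thus still be in state 0, where enabling $d$ would reveal the attacker without causing damage.

### 3.2 Formal Setup

The *product* $\mathcal S_1\|\cdots\|\mathcal S_N$ of loops over disjoint alphabets is defined as follows. Its plant and supervisor are the synchronous products of the local ones. Its four sub-alphabets are the unions of the local ones. A string of its plant is damaging if one of its local projections is damaging. The product is again a loop. We write $\mathcal S^N$ for the product of $N$ disjoint copies of $\mathcal S$.

In an observation, replace a pair $(\epsilon,\gamma)$ by the letter $\tau$ whenever $\gamma$ equals the preceding command, which is initially $V(\epsilon)$. We call $\tau$ a *tick*, the remaining pairs *signals*, and the resulting word a *view*. The view and the observation determine each other.

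Let $O$ be the set of views of strings in $L(V/G)$. For $\sigma\in\Sigma_{c,A}$, let
$$T_\sigma=\{\mathrm{view}(s)\mid s\in L(V/G),\ s\sigma\in L_{dmg}\},$$
$$D_\sigma=\{\mathrm{view}(s)\mid s\in L(V/G),\ s\sigma\in L(G)-L_{dmg}\}.$$
Relabeling the product of the plant, supervisor and damage automaton gives polynomial-size NFAs for these languages. By Fact 1, a loop is resilient iff $T_\sigma\subseteq D_\sigma$ for all $\sigma$. We call it *terminating* if $O$ is finite.

In a product, signals of different loops are regarded as different letters, while $\tau$ is common to all.

**Lemma 1.** *Let $O_{-i}$ be the shuffle of the languages $O_j$ for $j\ne i$. Then $\mathcal S_1\|\cdots\|\mathcal S_N$ is resilient iff*
$$T_{i,\sigma}\odot O_{-i}\subseteq D_{i,\sigma}\odot O_{-i}$$
*for every $i$ and every attackable event $\sigma$ of $\mathcal S_i$.*

*Proof.* The closed-loop strings $s$ of the product are the interleavings of local closed-loop strings $s_1,\dots,s_N$. The command is the union of the current local commands.

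A local tick shows $\epsilon$ and an unchanged command, whichever loop produces it. A local signal of loop $i$ shows an event of $\Sigma_i$ or a change in the $\Sigma_i$-part of the command, so both $i$ and the signal can be recovered. Conversely, the sequence of local signals and ticks determines the observation. Hence two strings have the same observation iff they produce the same such sequence.

Every interleaving of the local views arises from an interleaving of the $s_j$. Finally, for $\sigma\in\Sigma_i$, the string $s\sigma$ is possible in the plant, or damaging, exactly when $s_i\sigma$ is. Fact 1 now gives the claim. ∎

We restate this criterion for copies. Fix $\sigma$ and write $T,D$ for $T_\sigma,D_\sigma$.

**Definition 1.** A *scenario* with $n$ bystanders is an interleaving of one word of $T$, owned by the *target*, with $n$ words of $O$, owned by the *bystanders*. Every letter is labeled with its owner. An *alibi* is a reassignment of the ticks to owners after which the target's word is in $D$ and every bystander's word is in $O$. A scenario is *exposed* if it has no alibi.

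By Lemma 1 and symmetry, $\mathcal S^{n+1}$ is attackable iff, for some $\sigma$, there is an exposed scenario with $n$ bystanders.

The signals of one copy cut the whole scenario into intervals, which we call the *phases* of that copy. Every tick, whoever owns it, lies in exactly one phase of each copy. The word of a copy is determined by its signals and the number of ticks it owns in each phase.

**Lemma 2.** *Deleting a bystander and its letters from an exposed scenario leaves an exposed scenario.*

*Proof.* An alibi for the smaller scenario extends to the larger one by leaving the ticks of the deleted bystander alone. ∎

**Definition 2.** The *threshold* $\kappa(\mathcal S)$ is the least $N\ge1$ for which $\mathcal S^N$ is resilient, or $\infty$ if there is none.

By Lemma 2, $\mathcal S^N$ is attackable iff $N<\kappa(\mathcal S)$.

Call a loop *simple* if it has a one-state supervisor and a single controllable event. The next lemma lets us specify simple loops by their views.

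**Lemma 3.** *Let $O,T,D$ be languages over signals and $\tau$, given by NFAs. Suppose $O$ is nonempty and prefix-closed, and $T\cup D\subseteq O$. A simple loop with these three languages, up to renaming of signals, can be built in polynomial time.*

*Proof.* Take the disjoint union of trim, $\epsilon$-free NFAs for $O$, $T$ and $D$. Add a new initial state, joined to each old initial state by a fresh unobservable event. Split every original transition into a fresh unobservable event followed by its label. The resulting plant is deterministic.

Signals are observable to both parties, and $\tau$ is an event observable only to the supervisor. Add an event $d$, which is observable to both and is the only controllable and attackable event. It leads from the accepting states for $T$ to a new damage state, and from those for $D$ to a new harmless state. The supervisor always disables $d$.

Its command is constant, so the view of a closed-loop string is the label of the corresponding NFA path. By trimness and prefix-closure, these labels form exactly $O$. The placement of $d$ gives $T_d=T$ and $D_d=D$. ∎

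## 4 Attackability of Replicated Loops

If we may choose the companion of $\mathcal S$ freely, the problem has a short answer. Let $\mathcal K$ be the loop consisting of one uncontrollable self-loop that only the supervisor observes. Its views form $\tau^*$.

**Proposition 1.** *The following are equivalent, and deciding them is PSPACE-complete.*

1. *$\mathcal S\|\mathcal S'$ is resilient for some loop $\mathcal S'$.*
2. *$T_\sigma\subseteq D_\sigma\odot\tau^*$ for all $\sigma$.*
3. *$\mathcal S\|\mathcal K$ is resilient.*

*Proof.* Suppose 1) holds and let $t\in T_\sigma$. Since $\epsilon\in O'$, Lemma 1 gives $t\in D_\sigma\odot O'$. As $t$ contains no signal of $\mathcal S'$, we obtain 2). Shuffling both sides of 2) with $\tau^*$ gives 3), which implies 1). Condition 2) consists of NFA inclusions. Hardness follows from Lemma 3 with tick-free $T$ and $D$. ∎

We now turn to the case where the companions are copies of $\mathcal S$.

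### 4.1 Computing the Threshold of a Terminating Loop

**Theorem 1.** *For terminating loops, $\kappa$ is computable, and deciding whether $\kappa<\infty$ is Ackermann-complete. Hardness holds for simple loops.*

We prove the upper bound here and hardness in Section 4.2. The passage to homogeneous scenarios follows Ramsey's method [13].

*Proof of the upper bound.* A *pattern* is a scenario with two bystanders, for some $\sigma$. Since $O$ is finite, there are finitely many patterns. A scenario with $n\ge2$ bystanders *has pattern* $\pi$ if, for all $i<j$, keeping only the target and bystanders $i,j$, renamed $1,2$, gives $\pi$.

The pattern fixes the order of any two letters. So there is at most one such scenario for each $n$, and we denote it by $\pi_n$. If $\pi_3$ exists, then every $\pi_n$ exists. Indeed, any three letters involve at most three bystanders, so the order prescribed by $\pi$ is consistent and transitive. We obtain $\pi_1$ and $\pi_0$ by deletion.

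We claim that $\kappa=\infty$ iff, for some pattern $\pi$, all $\pi_n$ exist and are exposed. The "if" direction is immediate. For the converse, color the pairs of bystanders of a large exposed scenario by their patterns. Ramsey's theorem and Lemma 2 give exposed scenarios of the form $\pi_n$ for arbitrarily large $n$. One pattern occurs for infinitely many $n$, and by Lemma 2 it then works for all $n$.

It remains to decide, for a pattern whose $\pi_3$ exists, whether some $\pi_n$ has an alibi. Let $t$ be the target's word and $x$ the common word of the bystanders. Call the ticks of $\pi_n$ *supplies*. An alibi consists of two choices:

1. a new word for each copy, with unchanged signals, taken from $D$ for the target and from $O$ otherwise;
2. a bijection from the supplies to the ticks of the new words, called *demands*, such that each supply lies in the phase of its demand.

The *type* of a supply is its position in $t$ or $x$. The type of a demand is its phase in $t$ or $x$. Types also record whether they belong to the target. Whether a supply may serve a demand depends only on their types and, if they belong to bystanders $i$ and $j$, on whether $i<j$, $i=j$ or $i>j$.

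We build a Petri net that treats the target first and then bystanders $1,2,\dots$ in order. It has one place per type, which holds the unmatched supplies or demands of the copies treated so far. A transition treats one new copy. It chooses the new word, makes some permitted matches among the supplies and demands of that copy, and matches some others with tokens that it consumes. It produces tokens for the rest. Two control places ensure that the target is treated first and only once.

Some $\pi_n$ has an alibi iff the net can reach the marking in which the target has been treated and all type places are empty. All these nets can be built in elementary time, so Fact 2 gives the upper bound. If $\kappa$ is finite, we find it by testing $N=1,2,\dots$ with Lemma 1. ∎

### 4.2 Hardness for Terminating Loops

We reduce from the following problem. The input consists of $k\ge1$, a vector $u_0\in\mathbb N^k$, and a finite set $U\subseteq\mathbb Z^k$ in which every vector has a negative entry. A *solution* is a sequence $u_1,\dots,u_m\in U$ such that every partial sum $u_0+\dots+u_i$ is nonnegative and the total is zero.

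This problem is Ackermann-hard by Fact 2. Given a vector addition system with states, subdivide its self-loops and represent each control state by a counter. Then add a vector that subtracts the final configuration, including its control token.

The idea of the reduction is that each bystander performs one step of a solution. Ticks passed from earlier to later bystanders serve as tokens. We add tests that supply an alibi whenever the bystanders are interleaved in a way that prevents this.

#### 4.2.1 The Construction

A word is *complete* if its sequence of signals is $\alpha_1\beta_1\cdots\alpha_k\beta_k\alpha_{k+1}$. Its phases are:

- $p_0$, before $\alpha_1$;
- $p_j$, between $\alpha_j$ and $\beta_j$, for $1\le j\le k$;
- $z_j$, between $\beta_j$ and $\alpha_{j+1}$, for $1\le j\le k$;
- the last phase, after $\alpha_{k+1}$.

Let $\Phi$ be the set of all phases but the last. *Pool* $0$ is $\{p_0\}$, and pool $j\ge1$ is $\{p_j,z_j\}$. The *vector* of a complete word counts its ticks in the phases of $\Phi$.

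Write $e_r$ for the unit vector of $r\in\Phi$. The *weight* $|y|$ of $y\in\mathbb Z^\Phi$ is the sum of its entries. For $w\in\mathbb Z$ and $u\in\mathbb Z^k$, define
$$y[w]=y+(w-|y|)e_{p_0},\qquad \bar u=-2\sum_{j=1}^k u(j)\,e_{p_j}.$$
Thus $y[w]$ has weight $w$ and agrees with $y$ outside $p_0$.

A *test* is a pair of vectors of one of two kinds:

- **Kind I:** $(-e_{p_j},\,e_r)$, where $0\le j\le k$ and $r\in\Phi$ is outside pool $j$.
- **Kind II:** $(e_{p_l}-e_{p_j},\,e_{p_j}-e_{p_l})$, where $1\le j,l\le k$ and $j\ne l$.

List the tests as $(y_\nu,y'_\nu)$ for $\nu=1,\dots,M$. Put $W=8M$ and $F=2W+1$. The *moves* are the following vectors:

- the *steps* $\bar u[0]$, for $u\in U$;
- the *start* $\bar u_0[2W]$;
- the *test moves* $y_\nu[W+2\nu]$ and $y'_\nu[W-2\nu]$.

All moves have even, nonnegative weight. Test moves have weights between $6M$ and $10M$. Hence a collection of test moves has total weight $2W$ only if it consists of the two moves of one test.

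A *surplus* is a vector in $\mathbb N^\Phi$ of weight $F$. Let $c\ge1$ bound the absolute values of all entries of moves, and put $x^*=c\sum_{j=0}^k e_{p_j}$. Let $X$ consist of the vectors
$$x^*+y+f,$$
where $y$ is a move or zero and $f$ is a surplus or zero. The single combination $y=0$, $f=Fe_{p_0}$ is excluded.

Let $a$ be one more signal. A word is *free* if it has at most $(k+1)c+2F$ ticks and its sequence of signals is either $a$ or a proper prefix of $\alpha_1\beta_1\cdots\alpha_{k+1}$. Let $O$ consist of the free words, together with the complete words whose vector is in $X$ and whose last phase has at most one tick. Finally, put
$$T=\{\tau^Fa\},\qquad D=\{a,\ \tau a,\ \tau^{F-1}a\}\cup\{\tau^ia\tau^j\mid F<i+j\le 2F\}.$$
The language $O$ is finite and prefix-closed, and it contains $T\cup D$. Lemma 3 therefore gives a simple terminating loop, computable in elementary time.

#### 4.2.2 Proof of Correctness

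**Lemma 4.** *If there is no solution, then $\kappa=\infty$.*

*Proof.* Take $n$ bystanders, each with vector $x^*$ and no tick in its last phase. Arrange the scenario as follows.

1. First come the $F+nc$ ticks that the copies own in their first phases, followed by $a$.
2. For $j=1,\dots,k$ in turn, all $n$ signals $\alpha_j$ occur, and then bystanders $1,\dots,n$ successively produce $\tau^c\beta_j$.
3. Last come all $n$ signals $\alpha_{k+1}$.

Suppose there is an alibi. It gives bystander $i$ a vector $x^*+\Delta_i\in X$. Fix a permitted decomposition of each $\Delta_i$ as $y+f$. No tick lies in the last phase of a bystander, so the target is left with $F-\sum_i|\Delta_i|\le F$ ticks. By the definition of $D$, it owns no tick after $a$, and
$$\sum_i|\Delta_i|\in\{1,\,2W,\,F\}.$$

For $j\ge1$, exactly $nc$ ticks lie in the phases of pool $j$, and all of them go to bystanders. Only the first $ic$ of them lie in phase $p_j$ of one of the bystanders $1,\dots,i$. Therefore, for all $i\le n$ and $j\ge1$,
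$$\sum_{l\le i}\Delta_l(p_j)\le0, \tag{1}$$
$$\sum_{l\le n}\bigl(\Delta_l(p_j)+\Delta_l(z_j)\bigr)=0. \tag{2}$$

Total weight 1 is impossible. Since $F$ is odd and exceeds $2W$, the decompositions contain, apart from steps, exactly one of the following: one surplus, the two moves of one test, or one start.

In the first two cases, the terms other than steps contribute at least $-1$ to each sum in (1). Every step has an entry of at least 2 at some $p_j$ with $j\ge1$. The first step would thus violate (1), so no step occurs. The remaining possibilities fail as follows.

- A surplus without a move differs from $Fe_{p_0}$, so it violates (2).
- A test of kind I changes the total of some pool $j\ge1$, so it violates (2).
- For a test of kind II, the earlier of its two bystanders violates (1).

Hence there is one start, and all other moves are steps. By (1), the start precedes the steps. Conditions (1) and (2) now say that the steps, in the order of the bystanders, form a solution. This is a contradiction, so the scenario is exposed for every $n$. ∎

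**Lemma 5.** *If there is a solution $u_1,\dots,u_m$, then $\kappa\le m+3$.*

*Proof.* Suppose a scenario with $n=m+2$ bystanders is exposed. We determine its shape and then construct an alibi.

*Single bystanders.* A bystander with a free word could give the target one tick if it owns any, and could take one otherwise. Either change is an alibi. So every bystander has a complete word. It owns no tick in its last phase, since it could give that tick to the target. No tick of the target lies in that phase, since the bystander could take it.

Write the vector of the bystander as $x^*+y+f$. If $f\ne0$, it could give those $F$ ticks to the target. So $f=0$. It could then take all $F$ ticks of the target, unless $y=0$ and all these ticks lie in $p_0$. We conclude that every bystander has vector $x^*$, and that its phase $p_0$ contains all ticks of the target.

*Pairs of bystanders.* Suppose two bystanders could change their vectors by $y_\nu$ and $y'_\nu$ by reassigning ticks between them. They could then take
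$$W+2\nu-|y_\nu|\quad\text{and}\quad W-2\nu-|y'_\nu|$$
ticks from the target, respectively. These numbers are nonnegative and sum to $2W$. Both bystanders would have made a test move, and the target would be left with $\tau a$. This would be an alibi, so no pair can realize a test.

Let $i$ and $i'$ be distinct bystanders. By the tests of kind I, a tick that $i$ owns in $p_j$ lies in pool $j$ of $i'$ or in the last phase of $i'$. We draw three conclusions.

(a) The ticks that $i$ owns in $p_0$ lie in $p_0$ of $i'$. Otherwise, one of them lies in the last phase of $i'$. The ticks that $i'$ owns in $p_1$ would precede it and hence lie in $p_0$ of $i$, which realizes a test of kind I.

(b) If $\beta_j$ of $i$ precedes $\beta_j$ of $i'$, then the ticks that $i$ owns in $p_j$ lie in $p_j$ of $i'$. Indeed, they precede both $z_j$ and the last phase of $i'$.

(c) The bystanders produce $\beta_j$ in the same order for every $j$. If two bystanders had opposite orders for $\beta_j$ and $\beta_l$, then by (b) they could realize a test of kind II.

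*The alibi.* Number the bystanders $0,\dots,n-1$ in the order given by (c). Assign the start to bystander 0 and the step $\bar u_i[0]$ to bystander $i$, for $1\le i\le m$. The remaining bystander makes no move.

Fix $j\ge1$. For $i=0,\dots,m$ in turn, give bystander $i$ exactly $c-2u_i(j)$ of the still unassigned ticks that bystanders $0,\dots,i$ owned in $p_j$. By (b), these ticks lie in its phase $p_j$. Enough are available because the partial sums of the solution are nonnegative. None is left over because the total is zero.

The moves have total weight $2W$, so the bystanders need $nc+2W$ ticks in $p_0$. Their own $nc$ ticks, by (a), and the target's $F$ ticks lie in phase $p_0$ of every bystander. We can thus meet this need and leave the target with $\tau a$. This is an alibi, a contradiction. ∎

Lemmas 4 and 5 complete the proof of Theorem 1.

### 4.3 General Loops

The two remaining lower bounds share one construction, in which each bystander can link two positions of the target's word.

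Let $R\subseteq\Omega^+(\#\Omega^+)^*$, where $\#\notin\Omega$. The separators $\#$ divide a word $v\in R$ into *blocks*. A *position* is an occurrence of a letter of $\Omega$. For a set $Z$ of positions, let $v_Z$ be obtained from $v$ by inserting a tick after every position outside $Z$. Let $E$ be a set of words of the form $v_Z$, and let $q\in\{1,2\}$.

An *$n$-coloring* of $v$ is a tuple $\chi=(\chi_1,\dots,\chi_n)$ of maps from positions to $\{1,\dots,q\}$. It is *flat* if each map is constant on each block.

A set $Z$ is *paired* if it is a disjoint union of two-element sets $Z_i$, indexed by a possibly empty subset of $\{1,\dots,n\}$, such that the positions of $Z_i$ lie in different blocks and have the same color under $\chi_i$. We call $(v,\chi)$ *evasive* if no paired set $Z$ has $v_Z\in E$.

**Lemma 6.** *From NFAs for $R$ and $E$, one can build in polynomial time a simple loop $\mathcal S$ with no cycle of events hidden from the attacker, such that the following hold for every $n\ge0$.*

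1. *If some $(v,\chi)$ with a flat $n$-coloring is evasive, then $\mathcal S^{n+1}$ is attackable.*
2. *If $\mathcal S^{n+1}$ is attackable, then some $(v,\chi)$ with an $n$-coloring is evasive.*

*Proof.* Let $T=\{v_\emptyset\mid v\in R\}$. Let $D_0$ consist of the words obtained from a word of $T$ by inserting one or two ticks, by deleting one tick, or by moving one tick to another block. Put $D=D_0\cup E$.

Take new signals $b_c$ and $\bar b_c$ for each color $c$. In this proof, a word is *complete* if it has the form
$$\tau^{x_1}b_{c_1}\cdots\tau^{x_{r-1}}b_{c_{r-1}}\,\tau^{x_r}\bar b_{c_r}\,\tau^{x'},\qquad r\ge1,\quad x'\le1,$$
and satisfies the following condition. Either all $x_l$ equal 1, or exactly two equal 2, these two have the same color $c_l$, and the others equal 1. We call $c_l$ the color of phase $l$. A word is *free* if it contains no barred signal and no factor $\tau^4$.

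Let $O$ consist of the complete and the free words. It is prefix-closed and contains $T\cup D$. All three languages have polynomial-size NFAs, so Lemma 3 applies. No view contains $\tau^4$, so the resulting plant has no cycle of events hidden from the attacker.

*Proof of 1).* Build a scenario with one round for each block of $v$. In round $l$, the target produces block $l$ of $v_\emptyset$. Then every bystander produces one tick. After all these ticks, each bystander $i$ produces the signal for the $\chi_i$-color of the block, barred in the last round. The target produces $\#$ between rounds.

Consider a reassignment that keeps all bystanders' words in $O$. A tick of round $l$ can go only to block $l$ of the target or to phase $l$ of a bystander. Thus block $l$ loses as many ticks as there are bystanders with $x_l=2$.

No block gains ticks and the total loss is even, so the target's new word is not in $D_0$. If it has the form $v_Z$, distribute the positions of $Z$ in each block $l$ among the bystanders with $x_l=2$. This shows that $Z$ is paired, so $v_Z\notin E$. Hence the scenario is exposed.

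*Proof of 2).* Take an exposed scenario with target word $v_\emptyset$. Each of the following situations would give an alibi with the target's word in $D_0$.

- A bystander's word is free. It gives the target one tick if it owns any, and takes one otherwise.
- Its word has $x'=1$, or two entries equal to 2. It gives the one or two extra ticks to the target.
- Its word has $x'=0$ and a tick of the target lies in its last phase. It takes that tick.
- One of its other phases contains ticks of the target from two blocks. A tick that it owns in this phase lies in a different block from one of those ticks. The two ticks exchange owners.

So every bystander has a complete word with all $x_l=1$. Every tick of the target lies in one of its colored phases, and ticks from different blocks lie in different phases.

Let $\chi_i(p)$ be the color of the phase of bystander $i$ that contains the target's tick after position $p$. If $Z$ is paired, each bystander $i$ concerned can take the two ticks of $Z_i$ and keep a complete word. The target is then left with $v_Z$. Since there is no alibi, $v_Z\notin E$. Thus $(v,\chi)$ is evasive. ∎

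#### 4.3.1 Undecidability

The next reduction compares positions through unary counts, as in [12]. As in [11], a sufficiently large resource lets a checker reach the first error in a claimed solution.

**Theorem 2.** *It is undecidable whether $\kappa(\mathcal S)<\infty$, even for simple loops with no cycle of events hidden from the attacker.*

*Proof.* Take $g_1,g_2$ as in Fact 3, with $I\cap B=\emptyset$. Put $\Omega=I\cup B$, $q=1$, and
$$R=\{i\,g_1(i)\mid i\in I\}^+\ \#\ \{i\,g_2(i)\mid i\in I\}^+ .$$
Let $v_Z\in E$ iff there are $Y\in\{I,B\}$ and $k,k'\ge1$ with the following two properties.

1. $Z$ consists of the first $k$ letters from $Y$ in the first block and the first $k'$ letters from $Y$ in the second.
2. The last letters of $Z$ in the two blocks differ, or $Y=I$ and $Z$ contains all $I$-letters of one block.

The language $E$ is regular, since $k$ and $k'$ are not compared. A set $Z$ as in 1) is paired iff $k=k'\le n$.

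As the morphisms are nonerasing, each block has at least as many $B$-letters as $I$-letters. Hence $v$, with its unique $n$-coloring, is evasive iff both blocks have more than $n$ letters from $I$, agree on their first $n$ letters from $I$, and agree on their first $n$ letters from $B$.

Call $w\in I^n$ *good* if $g_1(w)$ and $g_2(w)$ agree on their first $n$ letters. The first $n$ indices of an evasive word form a good word. Conversely, a good word extended by any one index gives an evasive word. All colorings are flat, so by Lemma 6, $\mathcal S^{n+1}$ is attackable iff there is a good word of length $n$.

Prefixes of good words are good. By König's lemma, good words of every length exist iff $g_1(w)=g_2(w)$ for some infinite $w$. So $\kappa(\mathcal S)=\infty$ iff the instance has an infinite solution. ∎

**Remark 1.** Every finite threshold greater than one occurs. With a single index $i$, $g_1(i)=0^{m-1}1$ and $g_2(i)=0^m$, the construction gives $\kappa=m+1$.

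#### 4.3.2 A Given Number of Copies

**Theorem 3.** *Given a loop $\mathcal S$ and a number $N$ in unary, deciding whether $\mathcal S^N$ is attackable is EXPSPACE-complete. Hardness holds for simple loops.*

*Proof.* The shuffles in Lemma 1 have NFAs of exponential size, so the inclusions can be checked in exponential space.

For hardness, take an instance of Fact 4 with tile set $\Theta$. We use the customary encoding of cells by addresses. Put $\Omega=\{0,1\}\times\Theta$ and $q=2$, and identify the two colors with bits. Let $R$ consist of the words whose blocks all have length $n$. The bits of a block spell its *address*, and its first letter gives its *tile*.

Call $v$ *well-formed* if two conditions hold. First, its addresses run through $0,\dots,2^n-1$ one or more times, each run being a row. Second, its tiles satisfy the seed, border and horizontal constraints. Let $E$ consist of the following words:

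- (i) $v_\emptyset$, where $v$ is not well-formed;
- (ii) $v_Z$, where $Z$ is the union of two blocks with different addresses;
- (iii) $v_Z$, where $Z$ is the union of blocks $l<l'$, exactly one of the blocks $l+1,\dots,l'$ has address 0, and the bottom of the first tile does not match the top of the second.

A polynomial-size NFA recognizes $E$ by guessing the violation. It remembers a constant number of bit positions, tiles and flags. In particular, a wrong increment is witnessed by one bit position together with whether all less significant bits are 1. We apply Lemma 6 with $N=n+1$.

Suppose a tiling exists. Let $v$ encode it, and let $\chi_i$ color each block by its $i$th address bit. This coloring is flat, and (i) does not apply. If the union of two blocks is paired, then all $n$ maps are used, so the two addresses agree. This excludes (ii). In (iii), the two blocks would be vertical neighbors, whose tiles match. Hence $(v,\chi)$ is evasive and $\mathcal S^{n+1}$ is attackable.

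Conversely, suppose $\mathcal S^{n+1}$ is attackable, and let $(v,\chi)$ be evasive. By (i), $v$ is well-formed. Define the *signature* of a block as the $n$-bit vector whose $i$th entry is the $\chi_i$-color of its $i$th position. Two blocks with equal signatures have a paired union, so by (ii) they have equal addresses.

The address is therefore a function of the signature. All $2^n$ addresses occur and there are at most $2^n$ signatures, so this function is injective. Vertical neighbors thus have equal signatures, and their union is paired. By (iii), their tiles match. Hence $v$ encodes a tiling. ∎

**Corollary 1.** *No computable function of the size of a loop bounds all finite thresholds. No primitive recursive function bounds the finite thresholds of terminating loops.*

*Proof.* Given such a bound $N$, one could decide whether $\kappa<\infty$ by testing $\mathcal S^N$ with Theorem 3. This would contradict Theorem 2 in the first case and Theorem 1 in the second. ∎

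## 5 Discussions and Conclusions

In the model of [1], a product of independent resilient loops is resilient by Lemma 1, but the converse fails. Deciding whether some companion can protect a loop is PSPACE-complete. When the companions must be copies of the loop, the question is Ackermann-complete for terminating loops and undecidable in general.

The effect rests on one feature of the model: a repeated command is sent but does not identify its source. If ticks were labeled by their copy, the inclusions of Lemma 1 would reduce to the local inclusions $T_\sigma\subseteq D_\sigma$. A similar reduction occurs if ticks are erased, which corresponds to sending a command only when it changes, as in [5].

The results also use the attack goal of [1], under which one favorable run is enough. For example, if no view begins with a tick, the attacker may rely on a run in which all bystanders stay idle. Then $\kappa$ is either 1 or $\infty$. Stronger attack goals may benefit more from replication, and we have not studied them.

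Finally, our lower bounds use events unobservable to the supervisor and alphabets that grow with the instance. We have not determined the complexity under full observation, for small fixed alphabets, or when $N$ is written in binary.
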